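\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\wn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Funnel-Based Recovery of Nonlinear Networks With Unknown Dynamics: Guarantees Independent of the Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a nonlinear network can learn its way back to its operating point after a fault, inside a funnel that does not widen with the number of subsystems. We consider time-invariant Lipschitz dynamics in discrete time, on a known graph of subexponential growth. The faulty network is assumed to have an equilibrium at the operating point and to be exponentially incrementally stabilizable and detectable, with known constants. Its dynamics lie within a known distance $M$ of either a known nominal model or an unknown positively homogeneous one, and $M$ also bounds the initial error and the disturbances. We construct a deterministic output-feedback controller with bounded communication radius that keeps every node of the actual plant within $C(M\lambda^t+W)$ of the operating point, where $W$ is the unknown disturbance level. The constants $C$ and $\lambda<1$ are very conservative, but they depend neither on the number of nodes nor on the number of hidden states. The result covers linear networks with matched faults generated by recurrent equilibrium networks of any size and any prescribed gain. We also show that an overshoot of order $M$ is unavoidable. In a chain with one unknown neuron per link, of gain above an explicit threshold, every deterministic controller can be forced to amplify an arbitrarily small error exponentially along the chain until it reaches that order.
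\end{abstract}

%-------------------------------------------------------------
\section{Introduction}\label{sec:intro}

\subsection{Background and motivations}

After a fault or an attack, a plant obeys equations that its controller does not know. Recovery control has to bring the plant back and to bound its excursion on the way. Song, Welikala, Antsaklis and Lin \cite{song} approach this task by learning the fault online with a Recurrent Equilibrium Network (REN) \cite{ren} and synthesizing invariant funnels around the nominal trajectory. Their stability and invariance theorems concern a virtual copy of the plant, driven by the learned model. As a next step they suggest decentralizing both the learning and the funnel design, so that the method scales.

For a microgrid or a platoon, scalability involves more than computing time. The funnel at each node and the time needed to recover should remain bounded as nodes are added, in the spirit of scalable input-to-state stability \cite{besselink}. Online learning works against this requirement. A node learns by making errors, and its errors push its neighbors into regions where they have no data. If every node amplifies an error just once, a chain amplifies it exponentially. We determine conditions under which this cascade can be stopped, and what stopping it must cost.

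\subsection{Related work}

For an unknown linear plant without structure, the worst-case transient grows exponentially with the state dimension \cite{chenhazan}. Controllers based on large probing inputs nearly match this rate for fully actuated plants \cite{cghm}. Mistake bounds for nonlinear plants depend on the size of the whole parameter space \cite{ho}. Treating a network as a single plant therefore gives no uniform guarantee.

The closest network result is that of Yu, Ho and Wierman \cite{yu}. They stabilize unknown \emph{linear} networks under adversarial disturbances by distributed \emph{state} feedback, with favorable scaling in the number of subsystems. They also allow communication delays, which we do not. Distributed adaptive control of a class of linear networks coupled through their inputs is studied in \cite{renganathan}. For a \emph{known} linear network, Shin et al.\ \cite{shin} show that stabilizability, detectability and subexponential graph growth suffice for stabilization by local feedback. Our hypotheses are nonlinear counterparts of theirs. Recent data-driven and neural designs for networks \cite{zaker,saccani} rest on compositional conditions that restrict the interconnection gains.

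For nonparametric uncertainty, Xie and Guo \cite{xie} proved that a scalar plant with an unknown Lipschitz drift can be stabilized exactly when the Lipschitz constant is below $3/2+\sqrt2$. Versions for fixed networks and for vector plants appear in \cite{lishi,liu}. These works concern boundedness of a given system, not uniformity in its size. We know of no earlier size-independent recovery guarantee for unknown nonlinear networks with hidden states and arbitrarily strong couplings.

\subsection{Our approach and contributions}

We let control and learning improve each other one scale at a time. A model with error $a$ holds the network in a funnel of radius $O(a)$. Inside this funnel, a fixed number of local experiments yields a model with error $a/2$. The contributions are the following.
\begin{enumerate}
\item Under Asms.~\ref{as:local}--\ref{as:prior}, a local output-feedback controller achieves
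$|x_i(t)|+|u_i(t)|\le C(M\lambda^t+W)$
at every node of the actual plant (Thm.~\ref{th:main}). The assumptions are Lipschitz dynamics on a graph of subexponential growth, incremental stabilizability and detectability, and a coarse prior bound $M$. No small-gain, matching or parametric condition is imposed. The constants and the communication radius are independent of the network size and of the state dimensions.
\item The same bound holds for unknown, uniformly stabilizable linear networks with state measurements and matched REN faults of any size and any prescribed gain (Cor.~\ref{cor:ren}).
\item The term $M$ is necessary for deterministic controllers, even centralized ones (Thm.~\ref{th:cascade}). One neuron per link forces this overshoot once its gain exceeds a threshold, which tends to $1$ as the node dimension grows. Without a bound such as $M$, no size-independent funnel exists.
\end{enumerate}
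These results concern what is possible. The construction uses exhaustive local experiments, and its constants are too large for direct use.

Section~\ref{sec:background} states the problem. Section~\ref{sec:id} shows what can be inferred from local data. Section~\ref{sec:design} constructs the controller and proves the funnel. Section~\ref{sec:examples} gives the cascade examples, and Section~\ref{sec:conclusion} concludes.

%-------------------------------------------------------------
\section{Background}\label{sec:background}

\subsection{Notations}

The network is an undirected graph with nodes $1,\dots,N$ and graph distance $d$. The ball of radius $r$ about node $i$ is $\B_i(r)$, and $S^r:=\bigcup_{i\in S}\B_i(r)$. The Euclidean norm is $|\cdot|$. For a vector $x=(x_i)$ indexed by nodes,
\[
\|x\|_S:=\Big(\sum_{i\in S}|x_i|^2\Big)^{1/2},\qquad \|x\|:=\|x\|_{\{1,\dots,N\}},\qquad \|x\|_\infty:=\max_i|x_i| .
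\]
For a signal on a finite time interval, $\|\cdot\|_S$ and $\|\cdot\|$ also sum over time. The prefix $\delta$ denotes a difference between two trajectories. A map $\phi$ is \emph{homogeneous} if $\phi(sz)=s\phi(z)$ for all $s\ge0$.

A \emph{$\nu$-net} of a compact set is a finite subset whose open $\nu$-balls cover the set. If an $\ell$-Lipschitz map is known on a $\nu$-net up to an error $e$, a partition of unity gives a continuous estimate on the whole set with error at most $e+\ell\nu$. We call this \emph{interpolation}.

\subsection{Problem Formulation}

Recovery starts at $t=0$. In deviations from the operating point, the faulty network is
\begin{equation}\label{eq:plant}
x(t+1)=F(x(t),u(t))+w^x(t),\qquad y(t)=H(x(t))+w^y(t),
\end{equation}
with $x_i\in\R^{n_i}$, $u_i\in\R^m$ and $y_i\in\R^p$. The state includes any hidden states of the fault. The maps $F,H$ and the dimensions $n_i$ are unknown. The disturbance $w=(w^x,w^y)$ is arbitrary, and its level $W:=\sup_t\|w(t)\|_\infty$ is also unknown. A trajectory with $w=0$ is called \emph{undisturbed}.

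\begin{assumption}\label{as:local}
The graph satisfies $|\B_i(r)|\le g(r)$ for all $i,r$, where $g$ is nondecreasing and $g(r)^{1/r}\to1$. The component $F_i$ depends only on the states and inputs in $\B_i(1)$, and $H_i$ depends only on $x_i$. The maps $F$ and $H$ vanish at the origin and are $L$-Lipschitz in $\|\cdot\|$, with $L\ge1$.
\end{assumption}

\begin{assumption}\label{as:sd}
There are $\kappa\ge1$ and $\rho\in(0,1)$ with the following properties.
\begin{itemize}
\item[(S)] For every undisturbed trajectory $(x,u)$ and every initial state $x'(0)$, there is an undisturbed trajectory $(x',u')$ from $x'(0)$ with
\[
\|\delta x(t)\|+\|\delta u(t)\|\le\kappa\rho^t\|\delta x(0)\|\qquad\text{for all }t\ge0 .
\]
\item[(D)] Any two undisturbed trajectories satisfy
\[
\|\delta x(t)\|\le\kappa\rho^t\|\delta x(0)\|+\kappa\sum_{s<t}\rho^{t-s}\|(\delta u,\delta y)(s)\|\qquad\text{for all }t\ge0 .
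\]
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:prior}
A number $M>0$ with $\|x(0)\|_\infty\le M$ and $W\le M$ is known, and one of the following cases is known to hold.
\begin{itemize}
\item[(a)] \emph{Bounded fault.} The state splits at each node as $x=(\eta,\chi)$. The $\eta$-component of $F$ is $f(\eta,u)+\Delta(x,u)$, and $H(x)=f^y(\eta)$. The nominal maps $f,f^y$ are known and satisfy the conditions on $F,H$ in Asm.~\ref{as:local}, and $|\Delta_i|\le M$ everywhere.
\item[(b)] \emph{No nominal model.} Each $F_i$ and each $H_i$ is within distance $M$, uniformly, of some unknown homogeneous map.
\end{itemize}
\end{assumption}

\begin{remark}
Conditions (S) and (D) are the exponential forms of incremental stabilizability and incremental detectability; compare \cite{ccm,sontag}. For linear systems they reduce to the usual notions. The input in (S) may depend on the true model and on the entire state, so no distributed or output-feedback controller is assumed to exist. Case (a) is a time-invariant network version of the fault model in \cite{song}. Case (b) allows unbounded faults, including arbitrary changes of a linear model.
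\end{remark}

\begin{definition}
A constant is \emph{structural} if it depends only on $(g,m,p,L,\kappa,\rho)$. A rule is \emph{local} if its output at each node $i$ is a function of the data in a ball about $i$ of structural radius. A controller is local if, at every time step, its inputs and its nodewise memory are updated by a local rule.
\end{definition}

A local controller thus needs a bounded number of exchanges between neighbors in each sampling period. The nodes share a clock and know the graph and the constants above. We will often use the fact that, by greedy coloring, $g(2r)$ colors suffice to ensure that nodes of the same color have disjoint balls of radius $r$. All colorings are fixed in advance.

The goal is a local controller that confines every node to a shrinking funnel with structural constants.

%-------------------------------------------------------------
\section{Local Identification of the Unknown Dynamics}\label{sec:id}

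Fix a window length $T$ with $\kappa\rho^T\le1/4$ and an accuracy $\varepsilon\in(0,1)$. Both receive structural values in Section~\ref{subsec:stability}. The letter $c$ denotes constants that depend on the structural data and on $T$, but \emph{not} on $\varepsilon$. The letter $C$ denotes constants that may also depend on $\varepsilon$. Both may change from line to line.

Over $n$ steps, the states and outputs in a set $S$ depend only on the initial states, inputs and disturbances in $S^n$. Hence, with $\ell_n\ge1$ depending only on $L$ and $n$,
\begin{equation}\label{eq:cone}
\|(\delta x,\delta y)\|_S\le\ell_n\|(\delta x(0),\delta u,\delta w)\|_{S^n}.
\end{equation}
Here $x$ is taken on $[0,n]$ and the other signals on $[0,n)$. Put $\ell:=\ell_T$.

Let $G(v)$ be the undisturbed output on $[0,T)$ produced by the input $v$ from the zero state. Its component $G_i$ is an $\ell$-Lipschitz function on the space $\mathcal U_i$ of inputs on $\B_i(T)\times[0,T)$. This space has dimension at most $mTg(T)$, whatever the values of $N$ and $n_j$. The map $G_i$ is what node $i$ will learn.

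\begin{definition}
A \emph{model} $\hat G$ is a family of continuous maps $\hat G_i:\mathcal U_i\to\R^{pT}$. It is \emph{$a$-accurate} if
\[
|\hat G_i(v)-G_i(v)|\le\max\{\varepsilon|v|,a\}\qquad\text{for all $i$ and all }v\in\mathcal U_i .
\]
\end{definition}

A first, coarse model comes from Asm.~\ref{as:prior}. In case (b) we use probes of geometrically growing amplitude, as done for linear systems in \cite{chenhazan,cghm}.

\begin{lemma}\label{lem:coarse}
Under Asms.~\ref{as:local} and \ref{as:prior}, a local procedure of fixed duration at most $C$ returns a $CM$-accurate model, while keeping $\|x\|_\infty+\|u\|_\infty\le CM$.
\end{lemma}

\begin{proof}
In case (a), take the zero-state response of $(f,f^y)$ as the model. Regard $\Delta$ as a disturbance of the nominal system. Then \eqref{eq:cone} bounds the error at each node by $cM$.

In case (b), the homogeneous maps are $\bar F=\lim_{s\to\infty}F(s\,\cdot)/s$ and $\bar H=\lim_{s\to\infty}H(s\,\cdot)/s$, so they satisfy Asm.~\ref{as:local}. The plant is the system $(\bar F,\bar H)$ with a disturbance of level at most $3M$. The zero-state response $\bar G$ of that system is homogeneous, and $|G_i-\bar G_i|\le cM$.

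Take an $\varepsilon/(4\ell)$-net of the unit sphere of each $\mathcal U_i$, and color the nodes so that equal colors have disjoint balls of radius $T$. Devote one window to each pair consisting of a color and an index into the nets. In the $n$th window, each node $i$ of the current color applies $\Lambda^nMe$ on $\B_i(T)$, where $e$ is its current net point. All other inputs are zero.

Let $X_n$ be $\|x\|_\infty$ after $n$ windows. By \eqref{eq:cone}, $X_n\le c_1(X_{n-1}+\Lambda^nM+M)$ for a constant $c_1\ge1$ of type $c$. For $\Lambda\ge3c_1$, induction gives $X_n\le3c_1\Lambda^nM$. By \eqref{eq:cone} again, the output of an active node $i$ in the $n$th window satisfies $|y_i/(\Lambda^nM)-\bar G_i(e)|\le c/\Lambda$. Choose $\Lambda$ so that this is at most $\varepsilon/4$. Interpolate on the sphere and extend homogeneously. The resulting model has error at most $\varepsilon|v|/2+cM\le\max\{\varepsilon|v|,2cM\}$. The number of windows is at most $C$, which gives the remaining claims.
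\end{proof}

Condition (D) refers to data from the whole network. The next lemma shows that nearby data suffice. Put $\mu:=2^{-1/T}$, so that $\rho\le\mu$.

\begin{lemma}\label{lem:detect}
Under Asm.~\ref{as:local} and (D), there are constants $h$ and $C_d$ of type $c$ such that any two trajectories, with disturbances $w$ and $w'$, satisfy
\begin{equation}\label{eq:detect}
\|\delta x(kT)\|_S\le2^{-k}\|\delta x(0)\|_{S^{kh}}+C_d\sum_{s<kT}\mu^{kT-s}\|(\delta u,\delta y,w,w')(s)\|_{S^{kh}}
\end{equation}
for every node set $S$ and every $k\ge1$.
\end{lemma}

\begin{proof}
First let the trajectories $(x,u,y)$ and $(x',u',y')$ be undisturbed, and consider one window. Fix an integer $n\ge16\kappa^2T\ell^2$. The layers $Z_l:=S^{4lT}\setminus S^{4(l-1)T}$, $l=1,\dots,n$, are disjoint. One of them therefore satisfies
\[
\|\delta x(0)\|_{Z_l}\le n^{-1/2}\|\delta x(0)\|_{S^{4nT}} .
\]
Let $U:=S^{(4l-2)T}$. Let $(x'',u'',y'')$ be the undisturbed trajectory whose initial state and input equal $(x(0),u)$ on $U$ and $(x'(0),u')$ elsewhere.

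If $\B_j(T)\subseteq U$, then $(x''_j,y''_j)=(x_j,y_j)$. This applies in particular to every $j\in S$. If $\B_j(T)$ misses $U$, then $y''_j=y'_j$. For every other node, $\B_j(T)\subseteq Z_l$, and \eqref{eq:cone} bounds $y''-y'$ on these nodes. Applying (D) to $x''$ and $x'$ gives
\begin{align*}
\|\delta x(T)\|_S&\le\kappa\rho^T\|\delta x(0)\|_U+\kappa\sqrt T\big(\|(\delta u,\delta y)\|_U+\ell\|(\delta x(0),\delta u)\|_{Z_l}\big)\\
&\le\tfrac12\|\delta x(0)\|_{S^{4nT}}+c\|(\delta u,\delta y)\|_{S^{4nT}} .
\end{align*}
For disturbed trajectories, apply this to the undisturbed ones with the same initial states and inputs, and use \eqref{eq:cone}. With $h:=(4n+1)T$,
\[
\|\delta x(T)\|_S\le\tfrac12\|\delta x(0)\|_{S^h}+c\|(\delta u,\delta y,w,w')\|_{S^h}.
\]
Iterating over $k$ windows proves \eqref{eq:detect}.
\end{proof}

%-------------------------------------------------------------
\section{Funnel-Based Distributed Recovery Control Design}\label{sec:design}

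Asms.~\ref{as:local} and \ref{as:sd} are in force throughout this section. We first turn a model into a local regulator. We then use the regulator to improve the model.

\subsection{Local Trajectory Optimization}

For now, let the model satisfy
\begin{equation}\label{eq:profile}
|\hat G_i(v)-G_i(v)|\le\varepsilon|v|+e_i\qquad\text{for all $i$ and all }v\in\mathcal U_i,
\end{equation}
where $e=(e_i)\ge0$. For inputs on the whole network this gives $\|\hat G(v)-G(v)\|\le c\varepsilon\|v\|+\|e\|$.

For an interval $I=[t_1,t_2)\subseteq[0,T)$, define the weighted norm
\[
\wn{z}_I:=\Big(\sum_{s\in I}\rho^{-2s}\|z(s)\|^2\Big)^{1/2}.
\]
Let $\bar v$ be an input that vanishes from time $t_1$ on, and let $z$ be a target input-output signal on $I$. For inputs $v$ supported on $I$, put
\[
J(v):=\wn{(v,G(\bar v+v))-z}_I ,
\]
and define $\hat J$ in the same way from $\hat G$. Both functions are continuous and coercive. Minimizing $J$ is a nonconvex problem that couples all nodes, but a local rule solves it almost exactly. The proof uses a random clustering by exponential variables, in the manner of \cite{mpx}, and removes the randomness by conditional expectations, as in \cite{ghk}.

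\begin{lemma}\label{lem:solve}
There is a deterministic local rule $\hat v=\mathrm{Solve}(I,\bar v,z)$, which uses $\hat G$ but not $G$, such that under \eqref{eq:profile}
\begin{equation}\label{eq:solve}
\|\hat v\|\le cZ,\qquad J(\hat v)\le\min J+c\varepsilon Z+c\|e\|,
\end{equation}
where $Z:=\|\bar v\|+\|z\|+\|e\|$. The radius of the rule depends only on $g$, $T$ and $\varepsilon$.
\end{lemma}

\begin{proof}
\emph{1) Random clusters.} Choose $\theta\in(0,1)$ and then an integer $R$ such that
\[
g(T)\big(1-\theta+2g(R)\theta^R\big)\le\varepsilon^2 .
\]
This is possible because $g$ is subexponential. Let $E_1,\dots,E_N$ be independent standard exponential variables. Give node $i$ the label $\pi(i)$ that minimizes $E_k/\theta^{d(i,k)}$ over $k\in\B_i(R)$, with ties broken by index. Nodes with the same label form a \emph{cluster}, and any two of them are within distance $2R$. Call $i$ \emph{interior} if $\pi$ is constant on $\B_i(T)$.

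Let $i$ and $j$ be adjacent. Let $p_k$ be the smaller and $P_k$ the larger of the weights $\theta^{d(i,k)}\mathbf 1_{d(i,k)\le R}$ and $\theta^{d(j,k)}\mathbf 1_{d(j,k)\le R}$. If $E_k/p_k<E_l/P_l$ for all $l\ne k$, then $\pi(i)=\pi(j)=k$. These events are disjoint, and the $k$th has probability at least $p_k/\sum_lP_l$. We have $\sum_lP_l\ge1$. Also $p_k\ge\theta P_k$, except for at most $2g(R)$ indices at which $P_k=\theta^R$. Thus
\[
\Pr[\pi(i)\ne\pi(j)]\le1-\theta+2g(R)\theta^R .
\]
A union bound over a spanning tree of $\B_i(T)$ shows that $i$ fails to be interior with probability at most $\varepsilon^2$.

\emph{2) Decoupling.} Write $\hat J^2=\sum_i\hat J_i^2$ as a sum over nodes. The term $\hat J_i$ depends only on $v$ in $\B_i(T)$, and every interior node of that ball lies in the cluster of $i$. Minimizing $\hat J$ over inputs supported on interior nodes therefore splits into one problem per cluster. Solve each of these, with a fixed rule for selecting a minimizer, and call the result $v^\pi$.

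Let $v^*$ minimize $J$, and let $v^*_\pi$ be $v^*$ set to zero outside the interior nodes. Comparison with $v=0$ shows that $v^\pi$, $v^*$ and $v^*_\pi$ have norm at most $cZ$. At each of these inputs, $|J-\hat J|\le D:=c\varepsilon Z+c\|e\|$. Since $J$ is $c$-Lipschitz,
\[
\hat J(v^\pi)\le\hat J(v^*_\pi)\le J(v^*)+c\|v^*-v^*_\pi\|+D .
\]
By step 1, $\mathbb E\|v^*-v^*_\pi\|^2\le\varepsilon^2\|v^*\|^2$. Minkowski's inequality now gives
\begin{equation}\label{eq:mean}
\big(\mathbb E\,\hat J(v^\pi)^2\big)^{1/2}\le\min J+c\varepsilon Z+D .
\end{equation}

\emph{3) Removing the randomness.} Put $R':=3R+T$. The term $\hat J_i(v^\pi)^2$ depends only on the variables $E_k$ and the problem data in $\B_i(R')$. Color the nodes so that equal colors have disjoint balls of radius $R'$, and process the colors in turn. Each node $k$ of the current color fixes a value of $E_k$ that does not increase the expectation of $\sum_{i\in\B_k(R')}\hat J_i(v^\pi)^2$ over the variables still unfixed. Such a value exists by averaging.

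No term involves two variables of the same color, so the expectation of the total never increases. At the end, $\hat v:=v^\pi$ is deterministic and $\hat J(\hat v)$ obeys the bound in \eqref{eq:mean}. Adding $D$ once more gives \eqref{eq:solve}. There are at most $g(2R')$ colors, and each is processed by a local rule. Hence the whole rule is local.
\end{proof}

\subsection{Stability Analysis of the Closed-Loop Network}\label{subsec:stability}

The \emph{regulator} restarts every $T$ steps. Within a window it maintains a virtual input $v^t$ on $[0,T)$, with $v^0=0$ and $u(0)=0$. For $t=1,\dots,T-1$ it computes
\begin{subequations}\label{eq:reg}
\begin{align}
\bar v^t&=\mathrm{Solve}\big([0,t),\,0,\,(u,y)\big),\label{eq:reg1}\\
v^t&=\bar v^t+\mathrm{Solve}\big([t,T),\,\bar v^t,\,(v^{t-1},\hat G(v^{t-1}))\big),\label{eq:reg2}\\
u(t)&=v^t(t).
\end{align}
\end{subequations}
Step \eqref{eq:reg1} is a form of moving-horizon estimation. It explains the measurements by a trajectory that starts at the operating point, so no state coordinates are needed. Step \eqref{eq:reg2} continues that trajectory toward the previous plan.

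\begin{theorem}\label{th:reg}
There are structural $T$, $\varepsilon$, $C_0\ge1$ and $\lambda_0\in(0,1)$ with the following property. If the model satisfies \eqref{eq:profile} with $e_i=a$ for all $i$, then the regulator \eqref{eq:reg} gives
\begin{equation}\label{eq:iss}
\|x(t)\|_\infty+\|u(t)\|_\infty\le C_0\big(\lambda_0^t\|x(0)\|_\infty+a+W\big)
\end{equation}
for every initial state and all $t\ge0$.
\end{theorem}

\begin{proof}
\emph{1) One window.} Allow a general vector $e$ in \eqref{eq:profile}. By \eqref{eq:cone}, the first bound in \eqref{eq:solve} and induction on $t$,
\begin{equation}\label{eq:apriori}
\|(x,u,y,\bar v^t,v^t,\hat G(v^t))\|\le c\,(\|x(0)\|+\|w\|+\|e\|).
\end{equation}
Let $(x^\circ,y^\circ)$ be the undisturbed response to $x(0)$ and to the input $u$ actually applied. Let $(x^t,y^t)$ be the undisturbed response to $v^t$ from the zero state, so that $y^t=G(v^t)$. By \eqref{eq:apriori}, for a suitable constant $c_2$ of type $c$, the number
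\[
D:=c_2\big(\varepsilon\|x(0)\|+\|w\|+\|e\|\big)
\]
bounds the optimality gap of every call to $\mathrm{Solve}$. It also bounds $\wn{\hat G(v^t)-y^t}_{[0,T)}$, $\wn{y-y^\circ}_{[0,T)}$ and $\|x(T)-x^\circ(T)\|$. Put $X:=\|x(0)\|+D$. We write $\lesssim$ for an inequality that holds up to a polynomial in $T$ whose coefficients depend only on $L,\kappa,\rho$.

By (S), some trajectory from the zero state approaches $(x^\circ,u)$ at rate $\rho$. The minimum of $J$ in \eqref{eq:reg1} is therefore at most $\kappa L\sqrt T\|x(0)\|+D$. Hence $\wn{(v^t,y^t)-(u,y^\circ)}_{[0,t)}\lesssim X$, and (D) gives
\begin{equation}\label{eq:est}
\|x^t(t)-x^\circ(t)\|\lesssim\rho^tX .
\end{equation}
This also holds at $t=0$. It is obtained separately for each $t$, so the factors do not compound.

Since $u(t-1)=v^{t-1}(t-1)$, the bound \eqref{eq:est} at time $t-1$ and one Lipschitz step give $\|x^{t-1}(t)-x^\circ(t)\|\lesssim\rho^tX$. Therefore $\|x^t(t)-x^{t-1}(t)\|\lesssim\rho^tX$. The state $x^t(t)$ is determined by $\bar v^t$. Applying (S) from time $t$, with reference $(x^{t-1},v^{t-1})$, shows that the minimum of $J$ in \eqref{eq:reg2} is $\lesssim X$. It follows that
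\begin{equation}\label{eq:plans}
\wn{(v^t,y^t)-(v^{t-1},y^{t-1})}_{[t,T)}\lesssim X .
\end{equation}

Evaluate \eqref{eq:plans} at time $s$ and sum over $t=1,\dots,s$. As $(v^0,y^0)=0$, we obtain $\|(v^s,y^s)(s)\|\lesssim\rho^sX$. Now $v^s(s)=u(s)$, and $\|y^s(s)-y^\circ(s)\|\lesssim\rho^sX$ by \eqref{eq:est}. Thus $\|(u,y^\circ)(s)\|\lesssim\rho^sX$ for all $s<T$. Comparing $x^\circ$ with the zero trajectory in (D) gives
\[
\|x^\circ(T)\|\le P(T)\rho^TX
\]
for a polynomial $P$ that depends only on $L,\kappa,\rho$.

Fix $T$ so that $P(T)\rho^T\le1/4$ and $\kappa\rho^T\le1/4$. Then fix $\varepsilon\in(0,1)$ with $c_2\varepsilon\le1$. With these choices,
\begin{equation}\label{eq:l2}
\|x(T)\|\le\tfrac12\|x(0)\|+c\,(\|w\|+\|e\|).
\end{equation}

\emph{2) Bounds at each node.} The plant and the regulator are local. So there is a structural $r$ such that, over $k$ windows, the signals at node $i$ depend only on the initial states, disturbances and model components in $\B_i(kr)$. Outside this ball, set the initial states and disturbances to zero and replace $\hat G_j$ by $G_j$. The signals at node $i$ do not change, and now $\|e\|\le a\sqrt{g(kr)}$. Iterating \eqref{eq:l2} yields
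\[
|x_i(kT)|\le\sqrt{g(kr)}\,\big(2^{-k}\|x(0)\|_\infty+C(a+W)\big).
\]
Choose $k$ with $2^{-k}\sqrt{g(kr)}\le1/2$. Then $\|x(kT)\|_\infty\le\frac12\|x(0)\|_\infty+C(a+W)$. The same argument applied to \eqref{eq:apriori} bounds the intermediate states and inputs by $C(\|x(0)\|_\infty+a+W)$. Repeating over blocks of length $kT$ proves \eqref{eq:iss}.
\end{proof}

\subsection{Synthesis of a Shrinking Funnel}

The model does not improve by itself. With model error $a$, the regulator only confines the state to a set of radius about $C_0a$. Measuring $G_i$ to within $a/2$ requires an initial state much smaller than $a$. By (S), some input produces such a state near node $i$, but that input depends on the present state, which is unknown and changes between attempts.

We resolve this with two uses of Lem.~\ref{lem:detect}. Recent local data tell a node when it is back in a situation it has met before, so it can try every candidate input from nearly the same state. The data recorded during an attempt then certify whether it has succeeded. Keeping a list of untried actions for each situation is familiar from exploration in finite decision processes \cite{kearns}.

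\begin{lemma}\label{lem:stage}
There are structural constants $C_1$, $T_*$ and $\nu_*\in(0,1]$ such that, for each level $a>0$, a local procedure of duration $T_*$ turns a model $\hat G$ into a model $\hat G^+$ with the following properties.
\begin{itemize}
\item[(i)] In all cases, $|\hat G^+_i(v)-\hat G_i(v)|\le3a$ for all $i$ and $v$.
\item[(ii)] Let $\bar a\ge\max\{a,W\}$. Suppose that $\hat G$ satisfies \eqref{eq:profile} with $e_i=\bar a$, and that $\|x\|_\infty\le C_1\bar a$ at the start. Then $\|x\|_\infty+\|u\|_\infty\le C\bar a$ throughout, and $\|x\|_\infty\le C_1\bar a/2$ at the end.
\item[(iii)] If $\hat G$ is $a$-accurate, $W\le\nu_*a$, and $\|x\|_\infty\le C_1a$ at the start, then $\hat G^+$ is $(a/2)$-accurate.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{1) The procedure.} It has structural parameters $k,k',\nu,\nu',T_w$, which are chosen below. Put
\[
r_1:=T+kh,\qquad r_2:=r_1+kT,\qquad r_3:=r_2+k'h,\qquad A_k:=3C_0\kappa\sqrt{g(r_2)} .
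\]
Node $i$ uses three finite collections.
\begin{itemize}
\item The \emph{steering inputs} form a $\nu a$-net of the inputs $v$ on $\B_i(r_2)\times[0,kT)$ with $\|v(s)\|\le A_k\rho^sa$ for all $s$.
\item The \emph{tests} form an $a/(4\ell)$-net of $\{v\in\mathcal U_i:|v|\le2a/\varepsilon\}$.
\item The \emph{cells} partition the possible records of $(u,y)$ on $\B_i(r_3)$ over $k'T$ steps. The records with $|(u_j,y_j)(s)|\le(3C_0L+1)a$ for all $j,s$ are divided into cells of diameter at most $\nu'a$. All other records form one overflow cell.
\end{itemize}
Everything scales with $a$. So there are structural bounds $n_c$ on the number of cells and $n_p$ on the number of pairs of a steering input and a test.

Color the nodes so that equal colors have disjoint balls of radius $r_2$. Each color is active for $n_cn_p$ \emph{rounds}. In a round, the whole network first runs the regulator with the model $\hat G$ for $T_w+k'T$ steps. Each active node $i$ finds the cell of its record from the last $k'T$ steps. It takes the next pair in a cyclic list of all pairs, keeping a separate position in the list for each cell. It then performs a \emph{trial}, applying the steering input for $kT$ steps and the test for $T$ steps. All other inputs are zero during the trial. With time counted from the start of the trial, the node stores the \emph{score}
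\[
\sum_{s<kT}\mu^{kT-s}\|(u,y)(s)\|_{\B_i(r_1)}
\]
together with its own output during the test.

After all rounds, each node has visited some cell at least $n_p$ times, so it has tried every pair from that cell. It fixes one such cell. For each test, it keeps the output of the trial with the lowest score among those with this cell and this test. Interpolating these outputs gives a map $\tilde G_i$ on $\{|v|\le2a/\varepsilon\}$. Finally,
\begin{equation}\label{eq:update}
\hat G^+_i(v):=\hat G_i(v)+\psi(\varepsilon|v|/a)\,\mathrm{sat}_{3a}\big(\tilde G_i(v)-\hat G_i(v)\big).
\end{equation}
Here $\psi(s):=\min\{1,\max\{2-s,0\}\}$, the map $\mathrm{sat}_{3a}$ is the projection onto the ball of radius $3a$, and the correction is zero where $\psi$ vanishes. Property (i) is immediate.

\emph{2) Proof of (ii).} By \eqref{eq:cone}, a trial that starts with $\|x\|_\infty\le3C_0\bar a$ keeps $\|x\|_\infty+\|u\|_\infty\le C_1\bar a/2$, for a constant $C_1$ determined by $k$ and the structural data. This defines $C_1$. Choose $T_w$, a multiple of $T$, with $C_1\lambda_0^{T_w}\le1$. If a round starts with $\|x\|_\infty\le C_1\bar a$, then \eqref{eq:iss} bounds the regulation phase by $C\bar a$ and gives
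\begin{equation}\label{eq:settled}
\|x\|_\infty+\|u\|_\infty\le3C_0\bar a
\end{equation}
during its last $k'T$ steps. The state at the start of the trial is also at most $3C_0\bar a$. Induction over the rounds proves (ii).

\emph{3) Proof of (iii).} Now (ii) applies with $\bar a=a$. By \eqref{eq:settled}, the overflow cell never occurs. Let $c_k$ denote constants determined by $k$ and the structural data. Apply Lem.~\ref{lem:detect} to a trial and the zero trajectory, with $S=\B_i(T)$. Then apply \eqref{eq:cone} to the test window. The output stored for a test $v$ differs from $G_i(v)$ by at most
\begin{equation}\label{eq:cert}
\ell\big(2^{-k}\,3C_0\sqrt{g(r_1)}\,a+C_d\cdot\mathrm{score}\big)+c_kW .
\end{equation}

Next, apply Lem.~\ref{lem:detect} with $S=\B_i(r_2)$ to the last $k'T$ regulation steps of two rounds with the same cell. At the start of the two trials, the states differ on $\B_i(r_2)$ by at most
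\begin{equation}\label{eq:same}
2^{-k'}\,6C_0\sqrt{g(r_3)}\,a+C_dk'T\big(\nu'a+2\sqrt{g(r_3)}\,W\big).
\end{equation}
Given $k$ and $\nu$, choose $k'$ large, and then $\nu'$ and $\nu_*\le\min\{\nu,1\}$ small, so that \eqref{eq:same} is at most $\nu a$. This is possible because $r_3$ is linear in $k'$ and $g$ is subexponential.

Let $x^*$ be the initial state of one trial from the chosen cell, set to zero outside $\B_i(r_2)$. By (S) with the zero reference, there is an undisturbed trajectory from $x^*$ with $\|x(s)\|+\|u(s)\|\le A_k\rho^sa$. Since $\rho\le\mu$, its score is at most $kT2^{-k}LA_ka$. By \eqref{eq:cone}, the score is a $c_k$-Lipschitz function of the initial state, input and disturbance on $\B_i(r_2)$, and it depends on nothing else. Some steering input is within $\nu a$ of the input of this trajectory on $\B_i(r_2)$. It was tried with every test, each time from a state within $\nu a$ of $x^*$ on that ball. Hence, for every test, the lowest score is at most
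\[
\big(kT2^{-k}LA_k+c_k\nu\big)a .
\]
By \eqref{eq:cert}, every retained output has error at most
\[
\ell\,2^{-k}\big(3C_0\sqrt{g(r_1)}+C_dkTLA_k\big)a+c_k\nu a .
\]
The radii $r_1,r_2$ are linear in $k$, so the first term is at most $a/8$ for large $k$. Fix such a $k$, and then fix $\nu$ with $c_k\nu\le1/8$. The parameters $k',\nu',\nu_*,C_1,T_w$ are then fixed as described above.

Interpolation gives $|\tilde G_i-G_i|\le a/2$ on $\{|v|\le2a/\varepsilon\}$. On this set $|\hat G_i-G_i|\le2a$, so the saturation in \eqref{eq:update} is inactive. For $|v|\le a/\varepsilon$ we have $\hat G^+_i=\tilde G_i$, with error at most $a/2$. For larger $|v|$, the new model is a convex combination of estimates whose errors are at most $\varepsilon|v|$. This proves (iii).
\end{proof}

\begin{algorithm}[!h]
\caption{Distributed Online Recovery}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} the graph, $(g,m,p,L,\kappa,\rho)$, the bound $M$, and $(f,f^y)$ in case (a).
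\State Obtain a coarse model $\hat G^0$ by Lem.~\ref{lem:coarse}.
\State Set $a_0=C_2M$, with the structural constant $C_2$ from the proof of Thm.~\ref{th:main}.
\For{$n=0,1,2,\dots$}
\State Run the procedure of Lem.~\ref{lem:stage} at level $a_n$ to turn $\hat G^n$ into $\hat G^{n+1}$.
\State Set $a_{n+1}=a_n/2$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
There are constants $C$ and $\lambda\in(0,1)$, depending only on $(g,m,p,L,\kappa,\rho)$, such that the following holds. For every network satisfying Asms.~\ref{as:local}--\ref{as:prior}, Alg.~\ref{alg} is a deterministic local output-feedback controller, and the plant \eqref{eq:plant} satisfies
\begin{equation}\label{eq:funnel}
|x_i(t)|+|u_i(t)|\le C\big(M\lambda^t+W\big)\qquad\text{for every node $i$ and all }t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
By Lem.~\ref{lem:coarse}, the initial phase has structural duration, and its signals are bounded by $CM$. Choose $C_2$ so large that $\hat G^0$ is $a_0$-accurate and $\|x\|_\infty\le C_1a_0$ at the end of this phase.

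Let $n_*$ be the first index with $W>\nu_*a_{n_*}$, and put $n_*=\infty$ if there is none. By Lem.~\ref{lem:stage}(ii)--(iii) and induction, every stage $n\le n_*$ starts with an $a_n$-accurate model and with $\|x\|_\infty\le C_1a_n$. During each stage $n<n_*$, the signals are bounded by $Ca_n$. All stages last $T_*$ steps, so this is at most $CM\lambda^t$ with $\lambda:=2^{-1/T_*}$.

From stage $n_*$ on, the disturbance may corrupt the experiments. By Lem.~\ref{lem:stage}(i), however, all later updates together change the model by at most $\sum_{n\ge n_*}3a_n=6a_{n_*}$. Every later model therefore satisfies \eqref{eq:profile} with
\[
e_i=\bar a:=7W/\nu_*\ge\max\{7a_{n_*},W\}.
\]
Lem.~\ref{lem:stage}(ii) applies with this $\bar a$ to every stage $n\ge n_*$ and bounds the signals by $CW$.
\end{proof}

\begin{remark}
The boxes $\{\|x\|_\infty\le C_1a_n\}$, $n\le n_*$, form an invariant funnel for the actual plant, in the sense that each stage carries the state from its box into the next. For $0<\delta\le M/2$, all nodes are within $\delta+CW$ of the operating point after $O(\log(M/\delta))$ steps, whatever the value of $N$. If $W=0$, the recovery is exact. The controller never has to estimate $W$ or decide when to stop learning.
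\end{remark}

We now apply the theorem to faults generated by RENs. Consider
\begin{equation}\label{eq:renplant}
\eta(t+1)=A\eta(t)+B\big(u(t)+\Delta(t)\big)+w^\eta(t),\qquad y(t)=\eta(t)+w^y(t),
\end{equation}
on a graph of growth $g$ as in Asm.~\ref{as:local}. The matrices are unknown, $A_{ij}=0$ for $d(i,j)>1$, and $B$ is block diagonal. For known $L_0\ge1$ and $\alpha\in(0,1)$, assume that $\|A\|,\|B\|\le L_0$ and $B^\top B\succeq L_0^{-2}I$. Assume also that some matrix $K$, which may be dense, satisfies $\|K\|\le L_0$ and $\|(A+BK)^t\|\le L_0\alpha^t$.

The fault $\Delta_i$ is the output of an unknown REN with hidden state $\chi_i$ and input $(\eta_j)_{j\in\B_i(1)}$. It satisfies the matrix inequality of \cite[Thm.~1]{ren} with rate $\alpha$ and $(Q,S,R)=(-I,0,\gamma^2I)$, for a known $\gamma$. We use two consequences of that inequality. First, in suitable hidden coordinates,
\begin{equation}\label{eq:diss}
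|\delta\chi_i(t+1)|^2+|\delta\Delta_i(t)|^2\le\alpha^2|\delta\chi_i(t)|^2+\gamma^2\|\delta\eta(t)\|^2_{\B_i(1)} .
\end{equation}
Second, the equilibrium layer $\omega=\sigma(D_{11}\omega+z)$ satisfies $2\Lambda-\Lambda D_{11}-D_{11}^\top\Lambda\succ0$ for a positive diagonal $\Lambda$, and so is well posed for activations with slopes in $[0,1]$. We assume that $\sigma$ has such slopes and differs from a homogeneous function by a bounded amount. ReLU, tanh and the logistic function all qualify.

By \eqref{eq:diss}, each REN has a unique equilibrium $\chi_i^*$ under zero input. Its output $\Delta_i^*$ there need not be zero. To remove this offset, add an integrator at each node,
\[
u=q+u',\qquad q(t+1)=q(t)+u''(t),\qquad q(0)=0,
\]
and take $(u',u'')$ as the input and $x:=(\eta,\chi-\chi^*,q+\Delta^*)$ as the state.

\begin{corollary}\label{cor:ren}
For bounded disturbances, the augmented system satisfies Asm.~\ref{as:prior}(b) for some finite $M$, which is a maximum of nodewise quantities. Given any such $M$, Alg.~\ref{alg} achieves
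\[
|\eta_i(t)|+|u_i(t)+\Delta_i^*|\le C(M\lambda^t+W)\qquad\text{for all $i$ and $t$}.
\]
The constants depend only on $(g,m,p,L_0,\alpha,\gamma)$. They do not depend on $N$ or on the numbers of neurons and hidden states.
\end{corollary}

\begin{proof}
Asm.~\ref{as:local} follows from \eqref{eq:diss}. Put $\rho:=(1+\alpha)/2$. For (S), choose $\delta u''=-\delta q$ and $\delta u'=K\delta\eta-\delta q-\delta\Delta$. Then $\delta q$ vanishes after one step and $\delta\eta(t)=(A+BK)^t\delta\eta(0)$. By \eqref{eq:diss}, $\delta\chi$ and $\delta\Delta$ decay at rate $\rho$.

For (D), we have $\delta\eta=\delta y$, so \eqref{eq:diss} bounds $\delta\chi$ and $\delta\Delta$ by $\delta\chi(0)$ and the output differences, with exponential weights. For $t\ge2$,
\[
B\,\delta q(t-2)=\delta y(t-1)-A\,\delta y(t-2)-B(\delta u'+\delta\Delta)(t-2).
\]
This bounds $\delta x(t-2)$, and two Lipschitz steps give (D). For $t\le1$, the Lipschitz bound alone suffices.

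It remains to check Asm.~\ref{as:prior}(b). The homogeneous function $\bar\sigma=\lim_{s\to\infty}\sigma(s\,\cdot)/s$ has slopes in $[0,1]$. Write $\omega=\omega'+\xi$, where $\xi:=(\sigma-\bar\sigma)(D_{11}\omega+z)$ is bounded. Then $\omega'=\bar\sigma(D_{11}\omega'+\bar z+b)$, where $\bar z$ is linear in $x$, and $b$ collects $D_{11}\xi$ and the constant terms. Let $\bar\omega$ solve the same equation with $b=0$. By uniqueness, $\bar\omega$ is homogeneous in $x$. With $\delta\omega:=\omega'-\bar\omega$, the slope restriction gives
\[
\delta\omega^\top(2\Lambda-\Lambda D_{11}-D_{11}^\top\Lambda)\,\delta\omega\le2\,\delta\omega^\top\Lambda b .
\]
So $\omega-\bar\omega$ is bounded. The remaining equations are affine, and Thm.~\ref{th:main} applies.
\end{proof}

%-------------------------------------------------------------
\section{Cascade Examples}\label{sec:examples}

The term $W$ in \eqref{eq:funnel} is clearly needed, and an uncontrollable stable mode rules out decay faster than exponential. The term $M$ is less obvious, since Alg.~\ref{alg} excites the network to this level even if the initial error is tiny. We now show that no deterministic controller can avoid such an overshoot.

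Consider the fully actuated, undisturbed chain with $x_i,u_i\in\R^n$ and $y=x$,
\begin{equation}\label{eq:chain}
x_1(t+1)=u_1(t),\qquad x_{i+1}(t+1)=u_{i+1}(t)+\gamma\,b_i\,\sigma\big(c_i^\top x_i(t)-\beta_i\big),
\end{equation}
where $|b_i|\le1$, $|c_i|\le1$ and $0\le\beta_i\le\beta$. The activation is the ReLU, or the ReLU clipped at the value $\beta$. Initially $|x_1(0)|=X>0$, and all other states are zero. Each fault is a REN with one neuron and no memory.

The chain satisfies Asms.~\ref{as:local} and \ref{as:sd} with constants that depend only on $\gamma$. With $M=\max\{X,\gamma\beta\}$ it satisfies Asm.~\ref{as:prior}(b), and in the clipped case also Asm.~\ref{as:prior}(a). Define
\begin{equation}\label{eq:gamman}
\gamma_n:=\min_{\zeta>1}\Big(\zeta+\frac{\zeta^{2-n}}{2(\zeta-1)}\Big).
\end{equation}
Then $\gamma_1=3/2+\sqrt2$ and $\gamma_2=1+\sqrt2$. Taking $\zeta=1+2(\ln n)/n$ shows that $\gamma_n=1+O((\ln n)/n)$.

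\begin{theorem}\label{th:cascade}
For every $\gamma>\gamma_n$ there is $r>1$, depending only on $n$ and $\gamma$, with the following property. Fix $N$, $\beta$, $x(0)$ and any deterministic causal controller, which may know these data and observe the entire state. Then there are constant parameters $(b_i,c_i,\beta_i)$ for which
\begin{equation}\label{eq:lower}
\max_{i,\ t<N}|x_i(t)|\ge\min\{\beta,\ r^{N-1}X\}.
\end{equation}
\end{theorem}

\begin{proof}
Choose $\zeta>1$ and $r>1$ such that
\begin{equation}\label{eq:choice}
\frac\gamma r-\frac{\zeta^{2-n}}{2(\zeta-1)}\ge\zeta .
\end{equation}
Let $\mathcal K_i(t)$ be the convex hull of $0,x_i(0),\dots,x_i(t-1)$, and let $d_i(t)$ be the distance from $x_i(t)$ to $\mathcal K_i(t)$. As in \cite{xie}, the fault will act only outside the region already visited.

Start with all $b_i=0$ and put $i_{-1}:=0$. At each time $t$ we install one neuron, without changing the trajectory up to time $t$. Let $i_t$ maximize $r^{-i}d_i(t)$ over $i>i_{t-1}$, and let $m_t$ be the maximum. Thus $i_0=1$ and $m_0=X/r$. We will maintain $m_{t+1}\ge\zeta m_t$.

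If some state up to time $t$ has norm above $\beta$, then \eqref{eq:lower} holds and we stop. If $i_t=N$, then $|x_N(t)|\ge d_N(t)=r^Nm_t\ge r^{N-1}X$, and we also stop. The indices $i_t$ increase strictly, so one of these cases occurs at some $t<N$.

Otherwise put $i:=i_t$. The link from $i$ to $i+1$ has not been used. Let $c_i$ be the unit vector from the projection of $x_i(t)$ onto $\mathcal K_i(t)$ toward $x_i(t)$. Let $\beta_i:=\max_{z\in\mathcal K_i(t)}c_i^\top z$, which lies in $[0,\beta]$. The activation of this neuron is zero at $x_i(0),\dots,x_i(t-1)$ and equals $d_i(t)\le\beta$ at $x_i(t)$. For any $b_i$, installing it therefore leaves all states and inputs up to time $t$ unchanged.

Choose a unit vector $b$ orthogonal to the at most $n-1$ vectors $x_{i+1}(s)$ with $t-n+2\le s\le t$. These vectors do not affect the interval $b^\top\mathcal K_{i+1}(t+1)$. Each earlier point $x_{i+1}(s)$ lengthens it by at most $d_{i+1}(s)$. Since $i+1>i_{s-1}$, we have $d_{i+1}(s)\le r^{i+1}m_s\le r^{i+1}\zeta^{s-t}m_t$. The length of the interval is thus at most
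\[
D:=r^{i+1}m_t\,\frac{\zeta^{2-n}}{\zeta-1}.
\]
The choices $b_i=\pm b$ give two values of $b^\top x_{i+1}(t+1)$ that are $2\gamma d_i(t)$ apart. One of them is at distance at least $\gamma d_i(t)-D/2$ from the interval, and we take that sign. By \eqref{eq:choice},
\[
m_{t+1}\ge r^{-(i+1)}\big(\gamma r^im_t-D/2\big)\ge\zeta m_t .
\]
No neuron alters the trajectory before the time of its installation. The constructed trajectory is therefore that of the final, time-invariant chain.
\end{proof}

\begin{remark}
Let $\gamma>\gamma_n$ and $X\le\beta$. By Thms.~\ref{th:main} and \ref{th:cascade}, the smallest peak that a deterministic controller can guarantee on all sufficiently long chains lies between $\beta$ and $C\beta$, however small $X$ is. This is a network effect. For fixed $N$, the input $u=0$ gives a peak of at most $\gamma^{N-1}X$, regardless of $\beta$. If the ReLU biases are unrestricted, \eqref{eq:lower} excludes every size-independent funnel, so Asm.~\ref{as:prior} cannot simply be dropped. For $\gamma\le1$, the input $u=0$ gives the peak $X$. The threshold $\gamma_n$ thus has the correct limit as $n\to\infty$. We do not claim that it is sharp for fixed $n$.
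\end{remark}

\begin{remark}
Condition (S) cannot be weakened to stabilizability of the origin. Take scalar nodes with $y=x$, $x_1(t+1)=0$ and
\[
x_{i+1}(t+1)=2\min\{|x_i(t)|,\ |u_{i+1}(t)-s_ix_i(t)|\},\qquad s_i\in\{-1,1\}.
\]
This chain is homogeneous and Lipschitz and satisfies (D). The feedback $u_{i+1}=s_ix_i$ brings it to rest in one step. Now let the signs be unknown, and start from $x(0)=(1,0,\dots,0)$. The sign $s_i$ has no effect on the data up to time $i-1$, so it can be chosen against the input $u_{i+1}(i-1)$ of any deterministic controller. This gives $x_N(N-1)=2^{N-1}$.
\end{remark}

\begin{remark}
Subexponential growth cannot be weakened to bounded degree. On a complete binary tree, let the next state of each node be $2/3$ times the sum of the states of its children, with no dependence on $u$. The system matrix has norm $2\sqrt2/3<1$, so Asm.~\ref{as:sd} holds uniformly. If all states start at $1$, the root reaches $(4/3)^k$ in a tree of depth $k$.
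\end{remark}

%-------------------------------------------------------------
\section{Conclusion}\label{sec:conclusion}

We studied recovery of incrementally stabilizable and detectable Lipschitz networks on graphs of subexponential growth. Given a coarse prior bound, a local controller can learn the unknown dynamics from outputs alone and return the actual plant to the disturbance level exponentially fast. Neither the funnel nor the recovery time depends on the size of the network. In the worst case, a deterministic controller must first allow an overshoot comparable to the prior bound, even when each fault is a single neuron.

The construction assumes a common start time and dynamics that remain fixed after the fault. It does not enforce state or input constraints tighter than its own funnel. Practical constants for structured fault classes, time-varying nominal trajectories, and the exact critical gain of the chain \eqref{eq:chain} remain open.

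\end{document}
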